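\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GD}{\mathcal{M}_{\mathrm{GD}}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal mixing of the Glauber dynamics for the ferromagnetic Potts model
with many colours, up to the uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics for the $q$-state ferromagnetic Potts model on
graphs of maximum degree $\Delta\geq 3$. We prove that if $q$ exceeds an absolute
constant, then the dynamics mixes in $O(n\log n)$ steps on every such graph with
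$n$ vertices, at every activity below the uniqueness threshold of the
$\Delta$-regular tree. The threshold and the order of the mixing time are both
best possible. The result follows from a log-Sobolev inequality whose constant
does not depend on the graph. It is new even for random regular graphs.
\end{abstract}

\section{Introduction}

The Potts model is a random colouring of a graph in which neighbouring vertices
interact. It is a standard example in the study of how phase transitions affect
the running time of sampling algorithms.

\medskip\noindent{\bf Potts model.}\
Each vertex receives one of $q$ colours, and a colouring gains a factor $\lambda$,
the \emph{activity}, for every edge whose ends agree. We only consider the
ferromagnetic case $\lambda>1$. On the infinite $\Delta$-regular tree there is a
threshold $\lambda_u$, below which the colours of distant vertices have vanishing
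influence on the root.

\medskip\noindent{\bf Glauber dynamics.}\
The simplest sampling algorithm repeatedly resamples the colour of one random
vertex. Bordewich, Greenhill and Patel~\cite{BGP} proved that, for each $\eta>0$,
it mixes in polynomial time on graphs of maximum degree $\Delta$ if
\begin{equation}\label{eq:BGP}
 q>c_1(\eta,\Delta)\,\lambda^{\Delta-1+\eta}.
\end{equation}
They observed that this approximately matches $\lambda_u$. The expected answer is
that the dynamics is fast on all these graphs whenever $\lambda<\lambda_u$;
see~\cite{BGPZ,CGGRSV}. In this paper we prove this for large $q$, with the
optimal bound on the mixing time.

\subsection{Definitions}

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and maximum degree at
most $\Delta$, where $q,\Delta\geq3$. For $A\subseteq V$, let $E(A)$ be the set of
edges inside $A$, let $e(A)=|E(A)|$, and let $B(A,L)$ be the set of vertices within
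distance $L$ of $A$. For $\sigma\in\Omega=[q]^V$, let $\mu(\sigma)$ count the
monochromatic edges. The \emph{Gibbs distribution} is
\[ \pi(\sigma)=\lambda^{\mu(\sigma)}/Z,\qquad
   Z=Z(G,\lambda,q)=\sum_{\sigma\in\Omega}\lambda^{\mu(\sigma)}. \]
One step of the \emph{Glauber dynamics} $\GD$ picks a uniform vertex and resamples
its colour from $\pi$, conditional on all other colours. The mixing time
$\tau(\GD,\varepsilon)$ is the least number of steps after which, from every
initial state, the chain is within total variation distance $\varepsilon$ of $\pi$.

We write
\[ w=\lambda-1,\qquad p=w/\lambda,\qquad r=q-1,\qquad
   F(x)=\frac{\lambda x+q-1}{x+\lambda+q-2}. \]
The \emph{uniqueness threshold} (see~\cite{CGGRSV,Hag}) is
\[ \lambda_u=\lambda_u(q,\Delta)
   =1+\inf_{t>1}\frac{(t-1)(t^{\Delta-1}+q-1)}{t^{\Delta-1}-t}. \]
For $t>1$, the inequality $F(t^{\Delta-1})<t$ says exactly that $w$ is smaller than
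the fraction above. Hence $\lambda<\lambda_u$ implies that
\begin{equation}\label{eq:unique}
 F(x)^{\Delta-1}<x\quad\text{for all }x>1,
\end{equation}
and (\ref{eq:unique}) implies that $\lambda\leq\lambda_u$.

For $h\geq0$, let $\Ent h=\E(h\log h)-\E h\log\E h$. Expectations of functions on
$\Omega$ are taken under $\pi$ unless stated otherwise. For
$f:\Omega\to\mathbb{R}$ and $B\subseteq V$, define
\[ \nabla_Bf(\sigma)=\max\{|f(\sigma')-f(\sigma'')| :
    \sigma',\sigma''\text{ agree with $\sigma$ outside $B$}\}, \]
and let $\D(f)=\sum_{v\in V}\E(\nabla_vf)^2$.

The letter $C$ denotes a positive constant which depends only on $q$, $\Delta$ and
$\lambda$, and which may change between occurrences. A quantity is
\emph{bounded} if it is at most such a constant.

\subsection{Results}

Our first result is a log-Sobolev inequality.

\begin{theorem}\label{th:lsi}
There is an absolute constant $q_0$ with the following property. Let $q\geq q_0$,
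$\Delta\geq3$ and $1<\lambda<\lambda_u(q,\Delta)$. Then for every graph of maximum
degree at most $\Delta$ and every $f:\Omega\to[0,\infty)$,
\[ \Ent f^2\leq C\,\D(f). \]
\end{theorem}

Our main result follows from it.

\begin{theorem}\label{th:main}
Let $q\geq q_0$, $\Delta\geq3$ and $1<\lambda<\lambda_u(q,\Delta)$. Then for every
$n$-vertex graph of maximum degree at most $\Delta$ and every
$\varepsilon\in(0,\frac12]$,
\[ \tau(\GD,\varepsilon)\leq C\,n\log(n\,\varepsilon^{-1}). \]
In particular, this holds whenever $q\geq q_0$ and $q>\lambda^{\Delta-1}$.
\end{theorem}

So in (\ref{eq:BGP}) one may take $\eta=0$ and $c_1$ independent of $\Delta$. When
$\Delta=3$, the exact condition $\lambda<\lambda_u$ reads $q>1+(\lambda-1)^2/4$.

Theorem~\ref{th:main} is sharp in two ways. Hayes and Sinclair~\cite{HS} proved
that the Glauber dynamics needs $\Omega(n\log n)$ steps on graphs of bounded degree.
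Coja-Oghlan \emph{et al.}~\cite[Theorem 1.1]{CGGRSV} proved that for all
$q,\Delta\geq 3$ and $\lambda>\lambda_u$, it needs $\ee^{\Omega(n)}$ steps on almost
all $\Delta$-regular graphs. We do not treat $q<q_0$ or $\lambda=\lambda_u$. The
value of $q_0$ given by the proof is very large, and we have not tried to reduce it.

The proof has three parts. In Section~\ref{se:upper} we prove a log-Sobolev
inequality with weights, which are large only near large monochromatic sets. We
also show that the weights can be removed if some local update makes monochromatic
sets unlikely from every initial state. In Section~\ref{se:tree} we show that
(\ref{eq:unique}) controls monochromatic sets in equilibrium on every graph, whatever
its cycles. In Section~\ref{se:burn} we use this to construct the local update.
Both theorems are proved at the end of that section.

\subsection{Comparison with related results and phase transitions}

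For general graphs, Blanca \emph{et al.}~\cite{BCCPSV} improved the mixing time
in~\cite{BGP} to $O(n\log n)$, under a condition of the form (\ref{eq:BGP}). Their
method needs estimates which hold however the colours of a set of vertices are
fixed. Such estimates can fail below $\lambda_u$~\cite[Remark 1.4]{BGPZ}. For
$q=2$, Mossel and Sly~\cite{MS} proved optimal mixing on all graphs up to the
uniqueness threshold.

For random regular graphs and $\lambda<\lambda_u$, Blanca and Gheissari~\cite{BG}
proved optimal mixing of the random-cluster dynamics. The closest result to ours
is that of Blanca, Gheissari, Park and Zhang~\cite{BGPZ}. They show that for every
$q$ and $\lambda<\lambda_u$, the Glauber dynamics on a random $\Delta$-regular
graph mixes in $O(n(\log n)^{C})$ steps with high probability. For $q\geq q_0$,
Theorem~\ref{th:main} removes the extra logarithms and applies to every graph.
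Both proofs rest on the dynamics escaping from states with large clusters, but
theirs uses the tree-like neighbourhoods of a random graph.

Several of our tools come from earlier work. Passing gradients through a sweep of
local updates is the method of Stroock and Zegarlinski~\cite{SZ}. Burn-in was used
for colourings by Dyer and Frieze~\cite{DF}, and the reduction to regular functions
follows an idea in~\cite{STY}. Polymer representations of the disordered Potts
model are standard; see for example~\cite{CDKPR}. Lemma~\ref{le:polymer} is a
variant of an inequality of Dai Pra and Posta~\cite{DP}, and we prove it by
Conforti's coupling method~\cite{Con}. The two-spin model in Section~\ref{se:tree}
is the rank~2 approximation of Bencs, Borb\'enyi and Csikv\'ari~\cite{BBC}. The
positivity used there was observed for loop series by Sudderth, Wainwright and
Willsky~\cite{SWW}. Section~\ref{se:burn} uses monotone chains in balls, as
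in~\cite{MS}, for the random-cluster model with a field~\cite{BBCK}.

\section{Mixing time upper bounds}\label{se:upper}

This section reduces Theorem~\ref{th:lsi} to a statement about monochromatic sets.
From now on $1<\lambda<\lambda_u$ and $q\geq q_0$. We increase the absolute
constant $q_0$ finitely many times. We show in the appendix that
\begin{equation}\label{eq:sizes}
 \lambda^{\Delta-1}\leq q^{1.01},\qquad \lambda^{\Delta/2}\leq q^{0.76},\qquad
 \Delta p\leq 2\log q.
\end{equation}

\subsection{Entropy}

We use two standard facts; see for example~\cite{DS}. First, entropy
\emph{tensorises}: if $X_1,X_2,\ldots$ are independent, then
$\Ent h\leq\sum_i\E\Ent_{X_i}h$, where $\Ent_{X_i}$ is taken over $X_i$ alone.
Second, suppose also that each value of each $X_i$ has probability at least $1/C$.
Then for $h\geq 0$,
\begin{equation}\label{eq:product}
 \Ent h^2\leq C\sum_i\E(\operatorname{osc}_i h)^2,
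\end{equation}
where $\operatorname{osc}_ih$ is the oscillation of $h$ as $X_i$ varies.

Two configurations which agree outside $B$ are joined by at most $|B|$
single-vertex changes, and their probabilities differ by a factor of at most
$\lambda^{\Delta|B|}$. So by the Cauchy--Schwarz inequality,
$\E(\nabla_Bf)^2\leq|B|(q\lambda^\Delta)^{|B|}\sum_{u\in B}\E(\nabla_uf)^2$.
For bounded $L$, this gives
\begin{equation}\label{eq:balls}
 \sum_{v\in V}\E(\nabla_{B(v,L)}f)^2\leq C\,\D(f).
\end{equation}

\subsection{Local updates}

A \emph{local update} is a transition matrix $P$ on $\Omega$, reversible with
respect to $\pi$, which can be realised as $\sigma\mapsto\Phi(\sigma,X)$, where
\begin{itemize}
\item $X=(X_v)_{v\in V}$ has independent coordinates, and each value of each
coordinate has probability at least $1/C$;
\item for some bounded $L$, the colour of $v$ in $\Phi(\sigma,X)$ depends only on
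the restrictions of $\sigma$ and $X$ to $B(v,L)$.
\end{itemize}
A positive function $f$ is \emph{$K$-regular} if $\nabla_v\log f\leq K$ everywhere,
for all $v$.

\begin{lemma}\label{le:local}
Let $P$ be a local update, let $f>0$, and let $g=\sqrt{Pf^2}$. Then
\begin{enumerate}
\item[{\rm(i)}] $\Ent f^2\leq\Ent g^2+C\,\D(f)$;
\item[{\rm(ii)}] for any functions $W_v:\Omega\to[0,\infty)$,
\[ \sum_v\E\big(W_v(\nabla_vg)^2\big)\leq C\,\D(f)\,\max_{v,\sigma}PW_v(\sigma); \]
\item[{\rm(iii)}] if $f$ is $K$-regular then $g$ is $CK$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $X_v$ or $\sigma(v)$ changes $\Phi(\sigma,X)$ only on $B(v,L)$. This gives
(iii) at once.

If $\sigma$ has distribution $\pi$ then so does $\Phi(\sigma,X)$. Conditioning on
$\sigma$ gives
\[ \Ent f^2=\Ent g^2+\E\Ent_X\big(f(\Phi(\sigma,X))^2\big). \]
By (\ref{eq:product}), the last term is at most $C\sum_v\E(\nabla_{B(v,L)}f)^2$.
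So (i) follows from (\ref{eq:balls}).

Suppose that $\sigma'$ and $\sigma''$ agree with $\sigma$ outside $v$. The triangle
inequality in $L^2(X)$ gives
\[ (g(\sigma')-g(\sigma''))^2\leq
  \E_X\big(f(\Phi(\sigma',X))-f(\Phi(\sigma'',X))\big)^2
  \leq P\big((\nabla_{B(v,L)}f)^2\big)(\sigma). \]
By reversibility,
$\E(W_v(\nabla_vg)^2)\leq\E((PW_v)(\nabla_{B(v,L)}f)^2)$. Now (ii) follows from
(\ref{eq:balls}).
\end{proof}

\begin{lemma}\label{le:regular}
There is a local update $Q$ such that $\sqrt{Qf^2}$ is $C$-regular for all $f>0$.
\end{lemma}

\begin{proof}
Partition $V$ into $\Delta+1$ independent sets. Let $Q_1$ resample every vertex
once, as in the Glauber dynamics, treating these sets in turn. Let $Q_2$ do the
same in the reverse order. Then $Q=Q_1Q_2$ is reversible. It is a local update: for
each of the two resamplings of $v$, let $X_v$ list an independent outcome for every
colouring of the neighbours of $v$.

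The probability $Q_1(\sigma,\sigma')$ is a product with one factor for each vertex.
Changing $\sigma$ at one vertex alters at most $\Delta$ factors, each by a ratio of
at most $\lambda^2$. So it changes $Q_1(Q_2f^2)(\sigma)$ by a ratio of at most
$\lambda^{2\Delta}$.
\end{proof}

\subsection{Polymer dynamics}\label{se:polymer}

For the rest of Section~\ref{se:upper}, assume that $G$ is connected and $n\geq5$.
Let $\mathcal{U}$ be the family of sets $U\subseteq V$ such that $|U|\geq2$ and
$G[U]$ is connected. For $U\in\mathcal{U}$, let $a(U)=\sum_\omega w^{|\omega|}$,
summed over all $\omega\subseteq E(U)$ such that $(U,\omega)$ is connected.

Suppose that $|U|=k$. The sets $\omega$ containing a given spanning tree have total
weight $w^{k-1}\lambda^{e(U)-k+1}=p^{k-1}\lambda^{e(U)}$. By Cayley's formula, each
vertex lies in at most $k^{k-2}\Delta^{k-1}/(k-1)!\leq(\ee\Delta)^{k-1}$ subtrees
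of $G$ with $k$ vertices. So by (\ref{eq:sizes}),
\begin{equation}\label{eq:count}
 \sum_{U\in\mathcal{U}:\,v\in U,\,|U|=k}a(U)\,\lambda^{-e(U)}\leq(6\log q)^{k-1}.
\end{equation}
We also have
\begin{equation}\label{eq:edges}
 e(U)\leq0.9\,(\Delta-1)(k-1).
\end{equation}
For $\Delta\geq4$, this follows from
$e(U)\leq\min\{\binom k2,\Delta k/2\}\leq(\Delta+1)(k-1)/2$. For $\Delta=3$, our
assumption on $G$ excludes $K_4$. So $e(U)\leq1,3,5,7$ for $k=2,3,4,5$, and
$e(U)\leq3k/2$ suffices for $k\geq6$.

A \emph{polymer} is a pair $\gamma=(U,c)\in\mathcal{U}\times[q]$. Its vertices are
those of $U$, its size is $|\gamma|=|U|$, and its weight is
$\zeta_\gamma=a(U)q^{-|U|}$. By (\ref{eq:sizes}), (\ref{eq:count}) and
(\ref{eq:edges}), every vertex $v$ satisfies
\begin{equation}\label{eq:small}
 \sum_{\gamma\ni v}|\gamma|\,\zeta_\gamma
 \leq\sum_{k\geq2}k\,(6q^{-0.09}\log q)^{k-1}\leq\tfrac12.
\end{equation}
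Let $\nu$ be the distribution on sets $\Gamma$ of vertex-disjoint polymers given by
$\nu(\Gamma)\propto\prod_{\gamma\in\Gamma}\zeta_\gamma$. Let
$\Psi(s,t)=(s-t)\log(s/t)$, which is symmetric and convex on $(0,\infty)^2$.

\begin{lemma}\label{le:polymer}
Every positive function $h$ of $\Gamma$ satisfies
\[ \Ent_\nu h\leq I(h):=
  \E_\nu\sum_{\gamma\in\Gamma}|\gamma|\,\Psi\big(h(\Gamma),h(\Gamma-\gamma)\big). \]
\end{lemma}

\begin{proof}
Consider the continuous-time chain in which each $\gamma\in\Gamma$ is deleted at
rate $|\gamma|$, and each polymer $\gamma$ disjoint from $\Gamma$ is added at rate
$|\gamma|\zeta_\gamma$. It is irreducible, and reversible with respect to $\nu$.
Let $h_t$ be the image of $h$ under its semigroup. Then
$\frac{d}{dt}\Ent_\nu h_t=-I(h_t)$ and $\Ent_\nu h_t\to0$. So it suffices to show
that $\frac{d}{dt}I(h_t)\leq-I(h_t)$.

For $\gamma$ disjoint from $\Gamma$, put
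$\Psi_{\Gamma,\gamma}=\Psi(h_t(\Gamma),h_t(\Gamma+\gamma))$ and
$m_{\Gamma,\gamma}=\nu(\Gamma)|\gamma|\zeta_\gamma$, so that
$I(h_t)=\sum m_{\Gamma,\gamma}\Psi_{\Gamma,\gamma}$. Let $N(\Gamma,\gamma)$ be the
set of polymers which are disjoint from $\Gamma$ and meet $\gamma$, including
$\gamma$ itself. By (\ref{eq:small}),
\[ s_{\Gamma,\gamma}:=\sum_{\gamma'\in N(\Gamma,\gamma)}|\gamma'|\zeta_{\gamma'}
   \leq|\gamma|/2. \]
Couple the transitions from $\Gamma$ and from $\Gamma+\gamma$ as follows. Polymers
disjoint from $\gamma$ are added or deleted in both copies together. When some
$\gamma'\in N(\Gamma,\gamma)$ is added in the first copy, $\gamma$ is deleted in the
second. At the remaining rate $|\gamma|-s_{\Gamma,\gamma}$, only the second copy
moves, deleting $\gamma$, and the copies become equal. A convex function lies above
its tangent planes, so
\begin{align*}
 \frac{d}{dt}\Psi_{\Gamma,\gamma}\leq{}&
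 \sum_{\Gamma'\text{ disjoint from }\gamma}\mathrm{rate}(\Gamma,\Gamma')\,
   (\Psi_{\Gamma',\gamma}-\Psi_{\Gamma,\gamma})\\
 &+\sum_{\gamma'\in N(\Gamma,\gamma)}|\gamma'|\zeta_{\gamma'}\Psi_{\Gamma,\gamma'}
  -|\gamma|\,\Psi_{\Gamma,\gamma}.
\end{align*}
Multiply by $m_{\Gamma,\gamma}$ and sum. For each $\gamma$, the first sums cancel
by reversibility. Exchanging $\gamma$ and $\gamma'$ in the second sum gives
\[ \frac{d}{dt}I(h_t)\leq
 \sum m_{\Gamma,\gamma}\,(s_{\Gamma,\gamma}-|\gamma|)\,\Psi_{\Gamma,\gamma}
 \leq-I(h_t), \]
since $|\gamma|\geq2$.
\end{proof}

\subsection{A weighted inequality via comparison}

We now replace each polymer move by a path of single-vertex changes. For nonempty
$A\subseteq V$, let $M_A(\sigma)$ be $1$ if $\sigma$ is constant on $A$, and $0$
otherwise.

\begin{proposition}\label{pr:weighted}
There are functions $W_v:\Omega\to[1,\infty)$, for $v\in V$, with the following
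properties.
\begin{enumerate}
\item[{\rm(i)}] Every $K$-regular function $g$ satisfies
\[ \Ent g^2\leq C(K+1)\sum_v\E\big(W_v(\nabla_vg)^2\big). \]
\item[{\rm(ii)}] If a distribution $\rho$ on $\Omega$ satisfies
$\E_\rho M_A\leq b\,q^{-|A|/5}$ for all nonempty $A$, then $\E_\rho W_v\leq1+Cb$
for all $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Order each $U\in\mathcal{U}$ as $u_1,\ldots,u_k$ so that every initial segment
induces a connected graph. Let $U_j=\{u_{j+1},\ldots,u_k\}$ for $0\leq j<k$. Define
\[ W_v=1+\sum_{(U,j):\,u_{j+1}=v}|U|^3\,a(U)\,\lambda^{-e(U_j)}\,q^{-j}\,M_{U_j}. \]

Let $\Gamma$ have distribution $\nu$, and let $\chi\in\Omega$ be uniform and
independent of $\Gamma$. Define $\sigma(\Gamma,\chi)$ by giving $U$ the colour $c$
for each $(U,c)\in\Gamma$, and using $\chi$ elsewhere. If $\sigma$ agrees with the
colours of the polymers in $\Gamma$, then the pair $(\Gamma,\sigma)$ has probability
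proportional to $\prod_{(U,c)\in\Gamma}a(U)$. The sum of these products over
$\Gamma$ is $(1+w)^{\mu(\sigma)}$, as is seen by grouping sets of monochromatic
edges by their components. So the normalising constant is $Z$, and
$\sigma(\Gamma,\chi)$ has distribution $\pi$.

By tensorisation, $\Ent g^2\leq\E\Ent_\chi g^2+\E\Ent_\Gamma g^2$. The first term
is at most $C\,\D(g)$, by (\ref{eq:product}). We bound the second using
Lemma~\ref{le:polymer}.

Suppose that $\gamma=(U,c)\in\Gamma$ and $|U|=k$. Obtain $\sigma^j$ from
$\sigma(\Gamma,\chi)$ by giving $u_1,\ldots,u_j$ their colours in $\chi$. Then
$\sigma^0=\sigma(\Gamma,\chi)$ and $\sigma^k=\sigma(\Gamma-\gamma,\chi)$. The
inequality $x\coth x\leq1+x$ for $x>0$ gives
$\Psi(s^2,t^2)\leq(4+2|\log(s/t)|)(s-t)^2$. Hence, by regularity and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:path}
 k\,\Psi\big(g(\sigma^0)^2,g(\sigma^k)^2\big)\leq
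 2(K+1)\,k^3\sum_{j=0}^{k-1}\big(\nabla_{u_{j+1}}g(\sigma^j)\big)^2.
\end{equation}
Let $\eta\in\Omega$, and let $\mu'$ count the monochromatic edges of $\eta$ in
$G-U$. We can have $\sigma^j=\eta$ only if $\eta$ equals $c$ on $U_j$. In that case
$\mu(\eta)\geq\mu'+e(U_j)$, and
\[ \Prob(\gamma\in\Gamma,\ \sigma^j=\eta)=Z^{-1}a(U)\,\lambda^{\mu'}q^{-j}
   \leq\pi(\eta)\,a(U)\,\lambda^{-e(U_j)}q^{-j}. \]
Sum (\ref{eq:path}) over $\gamma\in\Gamma$ and take expectations. This proves (i).

For (ii), we claim that
\[ \lambda^{e(U)-e(U_j)}\,q^{-j}\,q^{-(k-j)/5}\leq\lambda\,q^{-0.03k}. \]
At most $(\Delta-1)j+1$ edges meet the connected set $\{u_1,\ldots,u_j\}$. So if
$j\leq0.8k$, then by (\ref{eq:sizes}) the left hand side is at most
$\lambda q^{0.01j-0.04k}$. If $j>0.8k$, then it is at most
$\lambda^{\Delta k/2}q^{-j}\leq q^{-0.04k}$. This proves the claim. Each $U\ni v$
contributes one term to $W_v$, so (\ref{eq:count}) gives
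\[ \E_\rho W_v\leq1+b\lambda\sum_{k\geq2}k^3(6\log q)^{k-1}q^{-0.03k}\leq1+Cb.
 \qedhere \]
\end{proof}

\section{An extremal property of the tree}\label{se:tree}

So far we have used only the crude bounds (\ref{eq:sizes}). The exact threshold
enters in this section. We show that if a monochromatic boundary cannot order the
tree, then it cannot order any graph of maximum degree $\Delta$, even with the help
of a weak field.

For $\Lambda\subseteq V$ and $y\in(0,1)$, let $\pi_\Lambda$ be the distribution on
configurations which equal $1$ outside $\Lambda$, given by
\[ \pi_\Lambda(\sigma)\propto\lambda^{\mu(\sigma)}\,y^{|\{v:\,\sigma(v)\neq1\}|}. \]

\begin{theorem}\label{th:static}
Let $1<\lambda<\lambda_u$ and $z=2\lambda^{\Delta/2}/r$. There exist
$y\in[\frac12,1)$ and an integer $R$, depending only on $q$, $\Delta$ and
$\lambda$, such that whenever $B(A,R)\subseteq\Lambda$,
\[ \pi_\Lambda(\sigma=1\text{ on }A)\leq z^{|A|}. \]
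\end{theorem}

We first compare one colour class with a two-spin model. We then expand that model
around a product distribution, chosen so that all terms of the expansion are
nonnegative.

We use Holley's criterion (see~\cite[Chapter 2]{Gri}). Let $\rho,\rho'$ be positive
distributions on $\{0,1\}^I$. Suppose that for each $i$ and all $s\leq s'$ in
$\{0,1\}^{I-i}$, the probability of a $1$ at $i$ under $\rho$ given $s$ is at most
that under $\rho'$ given $s'$. Then $\rho'$ stochastically dominates $\rho$.

Put $\alpha=1+w/r$, and define $H(1,1)=\lambda$, $H(0,0)=\alpha$ and
$H(0,1)=H(1,0)=1$. Let $\kappa$ be the distribution on those $s\in\{0,1\}^V$ which
equal $1$ outside $\Lambda$, given by
\[ \kappa(s)\propto\prod_{v\in\Lambda}(yr)^{-s_v}\prod_{uv\in E}H(s_u,s_v). \]

\begin{lemma}\label{le:twospin}
Under $\pi_\Lambda$, the indicator vector of colour $1$ is stochastically dominated
by $\kappa$.
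\end{lemma}

\begin{proof}
Let $T\subseteq\Lambda$ be the set of zeros. Its weight under $\pi_\Lambda$ is
$\lambda^{e(V\setminus T)}y^{|T|}Z(G[T],\lambda,r)$. Its weight under $\kappa$ is
the same, with the last factor replaced by $r^{|T|}\alpha^{e(T)}$.

In a ferromagnetic $r$-state Potts model, any two vertices agree with probability
at least $1/r$~\cite[Chapter 1]{Gri}. So adding an edge multiplies the partition
function by at least $\alpha$. Adding to $T$ a vertex with $j$ neighbours in $T$
therefore multiplies $Z(G[T],\lambda,r)$ by at least $r\alpha^j$. Hence, given the
other coordinates, a $1$ is no more likely under $\pi_\Lambda$ than under $\kappa$.
The conditional probability under $\kappa$ increases with the other coordinates,
since $\lambda\alpha>1$. So Holley's criterion applies.
\end{proof}

For $b>0$, let $\rho_b$ be the distribution on $\{0,1\}$ with
$\rho_b(1)/\rho_b(0)=b$. Consider the positive distributions $\rho$ on $\{0,1\}^2$
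with marginals $\rho_b$ and $\rho_{b'}$. Their cross-ratio
$\rho(1,1)\rho(0,0)/(\rho(0,1)\rho(1,0))$ increases strictly from $0$ to $\infty$
with $\rho(1,1)$. So exactly one of them, $\rho_{b,b'}$, has cross-ratio
$\lambda\alpha$, and it depends continuously on $(b,b')$. It is positively
correlated. Let
\[ N_{b,b'}(s,t)=\frac{\rho_{b,b'}(s,t)}{\rho_b(s)\rho_{b'}(t)}. \]
This has the same cross-ratio as $H$. So there is a positive continuous function
$m$ such that, as functions of $(s,t)$,
\begin{equation}\label{eq:gauge}
 H(s,t)\propto N_{b,b'}(s,t)\,m(b,b')^s\,m(b',b)^t.
\end{equation}

\begin{lemma}\label{le:m}
We have $m(b,b')\leq\lambda$ for all $b,b'$, and $m(1,1)\leq\sqrt\lambda$. Moreover,
there exist $y\in[\frac12,1)$ and $\eta>0$ such that
\[ 1\leq m(b,b')\leq(yrb)^{1/\Delta} \]
for all $b,b'\in[1,\lambda^\Delta]$ with $|b-b'|\leq\eta$.
\end{lemma}

\begin{proof}
Taking $t=1$ in (\ref{eq:gauge}) gives
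$m(b,b')=\lambda N_{b,b'}(0,1)/N_{b,b'}(1,1)$. This is at most $\lambda$, by positive
correlation.

Now let $b\geq1$, and write $m=m(b,b)$ and $x=rb/m$. By (\ref{eq:gauge}),
$\rho_{b,b}(s,t)$ is proportional to $H(s,t)(x/r)^{s+t}$. If $b=1$ then
$\rho_{b,b}(1,1)=\rho_{b,b}(0,0)$, so $m^2=\lambda/\alpha\leq\lambda$. In general,
computing a marginal gives
\[ b=\frac xr\cdot\frac{\lambda x/r+1}{x/r+\alpha}=\frac{xF(x)}{r}, \]
so $m=F(x)$. Since $F$ is increasing, $F(1)=1$ and $rb>1$, we have $x>1$ and $m>1$.
By (\ref{eq:unique}), $m^\Delta<xF(x)=rb$.

Thus $1<m(b,b)<(rb)^{1/\Delta}$ on the compact interval $[1,\lambda^\Delta]$. The
last statement follows by uniform continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
Take $y$ and $\eta$ from Lemma~\ref{le:m}, and let
$R=\lceil\lambda^\Delta/\eta\rceil+1$. For $v\in\Lambda$, let
\[ b_v=\min\big\{\lambda^\Delta,\ 1+\eta\max\{0,\dist(v,A)-1\}\big\}. \]
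Then $b_v=1$ on $B(A,1)$, the values at adjacent vertices differ by at most $\eta$,
and $b_v=\lambda^\Delta$ if $v$ has a neighbour outside $\Lambda$.

Applying (\ref{eq:gauge}) to every edge inside $\Lambda$ gives
$\kappa(s)\propto\kappa_0(s)\prod_{v\in\Lambda}z_v^{s_v}$, where
\[ \kappa_0(s)\propto\prod_{v\in\Lambda}\rho_{b_v}(s_v)
     \prod_{uv\in E(\Lambda)}N_{b_u,b_v}(s_u,s_v),\qquad
   z_v=\frac{\lambda^{d_v}}{yrb_v}\prod_{u:\,uv\in E(\Lambda)}m(b_v,b_u), \]
and $d_v$ counts the neighbours of $v$ outside $\Lambda$. We bound $z_v$ using
Lemma~\ref{le:m}. If $d_v=0$ then $z_v\leq1$. If $d_v>0$ then
$z_v\leq1/(yr)\leq1$. If $v\in A$ then also $z_v\leq\lambda^{\Delta/2}/(yr)\leq z$.

By Holley's criterion, raising $z_v$ to $1$ for all $v\notin A$ cannot decrease the
probability that $s=1$ on $A$. Keeping only the terms with $s=0$ on $A$ in the
resulting normalising constant, we obtain
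\[ \kappa(s=1\text{ on }A)\leq
  z^{|A|}\,\frac{\kappa_0(s=1\text{ on }A)}{\kappa_0(s=0\text{ on }A)}. \]
By Lemma~\ref{le:twospin}, it remains to show that this fraction is at most $1$.

Let $t_v=\rho_{b_v}(1)\geq\frac12$ and $\xi_v=t_v-s_v$. The marginals and positive
correlation of $\rho_{b_u,b_v}$ imply that $N_{b_u,b_v}=1+\beta_{uv}\xi_u\xi_v$ for
some $\beta_{uv}\geq0$. For $k\geq1$, the $k$th moment of $\xi_v$ under
$\rho_{b_v}$ is
\[ t_v(1-t_v)\big(t_v^{k-1}+(-1)^k(1-t_v)^{k-1}\big)\geq0. \]
Expanding the product over edges therefore shows that
$\E_{\kappa_0}\prod_{v\in S}\xi_v\geq0$ for every $S\subseteq\Lambda$. Since
$t_v=\frac12$ on $A$, we conclude that
\[ \kappa_0(s=1\text{ on }A)=\E_{\kappa_0}\prod_{v\in A}(\tfrac12-\xi_v)
  \leq\E_{\kappa_0}\prod_{v\in A}(\tfrac12+\xi_v)=\kappa_0(s=0\text{ on }A).
  \qedhere \]
\end{proof}

\section{Burn-in}\label{se:burn}

In this section we prove the following dynamic version of
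Theorem~\ref{th:static}. The point is that one update of bounded range works for
sets of every size.

\begin{proposition}\label{pr:burn}
There is a local update $P$ such that $PM_A(\sigma)\leq C\,q^{-|A|/5}$ for all
$\sigma\in\Omega$ and all nonempty $A\subseteq V$.
\end{proposition}

Let $\lambda_1=(\lambda+\lambda_u)/2$, $w_1=\lambda_1-1$ and $p_1=w_1/\lambda_1$.
In this section $y$, $R$, $z$ and $\pi_\Lambda$ are those of
Theorem~\ref{th:static} \emph{at activity $\lambda_1$}. Applying (\ref{eq:sizes}) to
$\lambda_1$ gives
\begin{equation}\label{eq:z}
 4z\leq q^{-1/5},\qquad \Delta p_1z\leq\tfrac12.
\end{equation}
Fix an integer $k_0$ such that $ry^{k_0}\leq1$ and $w_1\geq w(1+ry^{k_0})^2$. For
$\omega\subseteq E$, a component of $(V,\omega)$ is \emph{small} if it has fewer
than $k_0$ vertices, and \emph{large} otherwise. Put $\hat p=w/(w+q)<p$.

\subsection{Sweeps}

The Edwards--Sokal distribution (see~\cite[Chapter 1]{Gri}) gives weight
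$w^{|\omega|}$ to each pair $(\sigma,\omega)$ such that all edges of $\omega$ are
monochromatic in $\sigma$. Its first marginal is $\pi$. Given $\sigma$, each
monochromatic edge lies in $\omega$ independently with probability $p$.

An \emph{update} of the edge $e=uv$ uses a fresh uniform number $\theta\in[0,1]$.
Let $K_u$ and $K_v$ be the components of $u$ and $v$ in $\omega-e$.
\begin{itemize}
\item[(a)] Suppose that $K_u\neq K_v$ and that one of them is small. Call it $K$,
using a fixed end of $e$ if both are small. If $\theta\leq\hat p$, include $e$ and
give $K$ the colour of the other component. Otherwise exclude $e$ and give $K$ a
uniform colour.
\item[(b)] In all other cases, include $e$ if and only if $\theta\leq p$ and
$\sigma(u)=\sigma(v)$.
\end{itemize}
The case and the set $K$ depend only on $\omega-e$. In each case the update
resamples part of the state from its conditional distribution given the rest. So
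it is reversible with respect to the Edwards--Sokal distribution. The same is true
of a \emph{recolouring}, in which every vertex proposes a uniform colour and each
small component takes the proposal of its first vertex.

An update of $e$ only involves vertices within distance $k_0+1$ of $e$. Partition
$E$ into a bounded number of classes, such that edges in the same class are at
distance more than $2k_0+2$. A \emph{sweep} updates all edges class by class, and
then updates them again in the reverse order.

Let $T$ and $J$ be bounded integers, to be chosen below. An \emph{epoch} consists
of $T$ sweeps. The transition procedure of $P$ from $\sigma$ is as follows:
\begin{itemize}
\item sample $\omega$ given $\sigma$;
\item perform a recolouring, then $J$ epochs, then another recolouring;
\item discard $\omega$.
\end{itemize}
The sequence of operations is a palindrome, so $P$ is reversible with respect to
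$\pi$. It consists of a bounded number of parallel rounds, each of bounded range.
Each $\theta$ matters only through its position relative to $\hat p$ and $p$.
Assigning the random choices of each edge to one of its ends, we see that $P$ is a
local update.

\subsection{Monotone chains}

For $\Lambda\subseteq V$, let $y_\Lambda(K)=y^{|K|}$ if $K\subseteq\Lambda$, and
$y_\Lambda(K)=0$ otherwise. Define a distribution on subsets of $E$ by
\[ \phi_\Lambda(\omega)\propto w_1^{|\omega|}\prod_K\big(1+r\,y_\Lambda(K)\big), \]
where $K$ ranges over the components of $(V,\omega)$. This is the distribution
obtained by sampling $\sigma$ from $\pi_\Lambda$ and keeping each monochromatic
edge with probability $p_1$. Given $\omega$, each component $K$ then has colour $1$
independently with probability $1/(1+r\,y_\Lambda(K))$.

Let $p_\Lambda(e,\omega)$ be the probability under $\phi_\Lambda$ that $e=uv$ is
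present, given $\omega-e$. The corresponding odds are $w_1$ if $K_u=K_v$, and
otherwise they are
\[ w_1\,\frac{1+r\,y_\Lambda(K_u)\,y_\Lambda(K_v)}
   {(1+r\,y_\Lambda(K_u))(1+r\,y_\Lambda(K_v))}. \]
The fraction lies in $[1/q,1]$, and is nonincreasing in each of
$y_\Lambda(K_u),y_\Lambda(K_v)\in[0,1]$. Together with the choice of $k_0$, this
gives the following.
\begin{itemize}
\item[(M1)] $p_\Lambda(e,\omega)$ is nondecreasing in $\omega$ and nonincreasing in
$\Lambda$.
\item[(M2)] $p_\Lambda(e,\omega)\geq\hat p$ always, and
$p_\Lambda(e,\omega)\geq p$ in case (b).
\item[(M3)] If $e$ has no end in $\Lambda$ then $p_\Lambda(e,\omega)=p_1\geq p$.
Otherwise $p_\Lambda(e,\omega)$ depends only on the edges meeting $\Lambda$.
\end{itemize}

The \emph{$\Lambda$-chain} updates edges in the same order as $P$, using the same
numbers $\theta$. It includes $e$ if and only if $\theta\leq p_\Lambda(e,\cdot)$.
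Each of its updates preserves $\phi_\Lambda$. By (M1) and (M2), if the state of a
$\Lambda$-chain contains the edge set $\omega$ of the procedure $P$ at some time,
then it does so at all later times.

Let $\phi^0_B$ denote $\phi_V$ conditioned on $\omega\subseteq E(B)$.

\begin{lemma}\label{le:wsm}
Let $e\in E$, $L>R$ and $B=B(e,L)$. Then
\[ \phi_B(e\in\omega)-\phi^0_B(e\in\omega)\leq2^{1+R-L}. \]
\end{lemma}

\begin{proof}
Sample $(\sigma,\omega)$ from the coupling of $\pi_B$ and $\phi_B$. Let $S$ be the
union of the components contained in $B$. Given $S$, the set $\omega\cap E(S)$ has
distribution $\phi^0_S$. By (M1) and Holley's criterion, this is dominated by
$\phi^0_B$. So the difference in the lemma is at most the probability that an end
of $e$ lies outside $S$.

Such an end is joined in $\omega$ to $V\setminus B$. It therefore starts a path of
$L-R$ edges in $\omega$, all of whose vertices have colour $1$. The vertex set $A$
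of such a path satisfies $B(A,R)\subseteq B$. By Theorem~\ref{th:static}, the
probability that such a path exists is at most $2(\Delta p_1z)^{L-R}$. Now apply
(\ref{eq:z}).
\end{proof}

\subsection{Monochromatic sets}

The idea is as follows. In a single epoch, the procedure $P$ comes close to a
stationary chain around $A$, except with probability $\ee^{-|A|/C}$. This rate is
too small for our purposes, but repeating epochs multiplies it. After one
successful epoch, stationarity gives control at all later times.

\begin{proof}[Proof of Proposition~\ref{pr:burn}]
Choose $\delta\in(0,\frac13)$ so small that
\begin{equation}\label{eq:delta}
 \big(\ee/(3\delta\hat p)\big)^{3\delta\Delta^{R+2}}\leq2.
\end{equation}
Then choose $L>R$ with $2^{1+R-L}\leq\delta/2$.

Fix an epoch and an edge $e$, and let $B=B(e,L)$. We run two chains during this
epoch. The \emph{upper chain} is the $B$-chain started from $E$. The \emph{lower
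chain} is the $V$-chain started from $\emptyset$, with all updates outside $E(B)$
omitted; these dynamics preserve $\phi^0_B$. By (M1), the lower chain is always
contained in the upper chain. Call $e$ \emph{bad} in this epoch if the two chains
finish with different values at $e$. By (M3), this event depends only on the numbers
$\theta$ used in this epoch by edges meeting $B$.

In each sweep, all these numbers are at most $\hat p$ with probability at least
$1/C$. When that happens, both chains forget their initial states on the edges
meeting $B$. So we can fix a bounded $T$ such that, at the end of the epoch, the
marginal of each chain at $e$ is within $\delta/4$ of its stationary value. By
Lemma~\ref{le:wsm}, each edge is then bad with probability at most $\delta$.

We can partition $E$ into a bounded number $\ell$ of classes, so that the edges
within a class are bad independently. Fix a bounded $J$ with
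$\ee^{-\delta J/\ell}\leq z$. This completes the definition of $P$.

Now fix $\sigma$ and $A$. Let $\Lambda=B(A,R)$, and let $E'$ be the set of edges
meeting $\Lambda$. Then $|E'|\leq N:=\Delta^{R+2}|A|$. Let $D_j$ be the set of edges
of $E'$ which are bad in epoch $j$. H\"older's inequality over the $\ell$ classes
gives
\[ \E\,\ee^{|D_j|/\ell}\leq(1+(\ee-1)\delta)^{N/\ell}\leq\ee^{2\delta N/\ell}. \]
So $\Prob(|D_j|>3\delta N)\leq\ee^{-\delta N/\ell}\leq\ee^{-\delta|A|/\ell}$. The
sets $D_1,\ldots,D_J$ are independent, and hence
\begin{equation}\label{eq:fail}
 \Prob(|D_j|>3\delta N\text{ for all }j)\leq z^{|A|}.
\end{equation}

Start a $\Lambda$-chain at the beginning of the first epoch from an independent
sample of $\phi_\Lambda$. Let $Y_j$ be its state at the end of epoch $j$, and let
$\omega_j$ be the edge set of the procedure $P$ at that time. For each edge $e$, the
upper chain of $e$ in epoch $j$ finishes above $\omega_j$, and the lower chain
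finishes below $Y_j$. So every edge of $\omega_j\setminus Y_j$ is bad in epoch $j$.
By (M3), every such edge lies in $E'$. Thus
\begin{equation}\label{eq:contain}
 \omega_j\subseteq Y_j\cup D_j.
\end{equation}

For a fixed set $D\subseteq E'$, run a $\Lambda$-chain from $Y_j\cup D$ through the
remaining epochs, and call its final state $Y^{j,D}$. By (M2), given the edges
outside $D$, all of $D$ is present under $\phi_\Lambda$ with probability at least
$\hat p^{|D|}$. So the distribution of $Y_j\cup D$ is pointwise at most
$\hat p^{-|D|}\phi_\Lambda$. The remaining updates use fresh randomness and preserve
$\phi_\Lambda$, so the same bound holds for $Y^{j,D}$. By (\ref{eq:contain}),
$\omega_J\subseteq Y^{j,D}$ on the event $D_j=D$.

Let $h(\omega)=q^{-i}$, where $i$ is the number of small components meeting $A$.
Adding an edge cannot increase $i$, so $h$ is nondecreasing, and $0<h\leq1$.
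Summing over $j$ and over all $D\subseteq E'$ with $|D|\leq3\delta N$, and using
(\ref{eq:fail}), we obtain
\[ \E\,h(\omega_J)\leq z^{|A|}
    +J\sum_{i\leq3\delta N}\binom Ni\hat p^{-i}\;\E_{\phi_\Lambda}h
  \leq z^{|A|}+J\,2^{|A|}\,\E_{\phi_\Lambda}h. \]
The last step uses (\ref{eq:delta}) and the bound
$\sum_{i\leq x}\binom Ni\leq(\ee N/x)^x$ for $0<x\leq N$.

In the coupling of $\pi_\Lambda$ and $\phi_\Lambda$, a small component has colour
$1$ with probability at least $1/q$, and a large one with probability at least
$\frac12$. So Theorem~\ref{th:static} gives
\[ \E_{\phi_\Lambda}h\leq2^{|A|}\,\pi_\Lambda(\sigma=1\text{ on }A)\leq(2z)^{|A|}. \]
Finally, the last recolouring makes $A$ monochromatic with probability at most
$q\,h(\omega_J)$. Hence $PM_A(\sigma)\leq q(J+1)(4z)^{|A|}$, and (\ref{eq:z})
completes the proof.
\end{proof}

We can now prove the two theorems stated in the introduction.

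\begin{proof}[Proof of Theorem~\ref{th:lsi}]
By tensorisation we may assume that $G$ is connected. For graphs with at most four
vertices, the inequality follows from (\ref{eq:product}), applied to the single
variable $\sigma$, and (\ref{eq:balls}). So we may assume that $n\geq5$ and, by
continuity, that $f>0$.

Take $Q$ from Lemma~\ref{le:regular} and $P$ from Proposition~\ref{pr:burn}. Let
$f_1=\sqrt{Qf^2}$ and $f_2=\sqrt{Pf_1^2}$. Lemma~\ref{le:local}(ii) with all weights
equal to $1$ gives $\D(f_1)\leq C\,\D(f)$. So two applications of
Lemma~\ref{le:local}(i) give
\[ \Ent f^2\leq\Ent f_2^2+C\,\D(f). \]
The function $f_2$ is $C$-regular, by Lemmas~\ref{le:regular}
and~\ref{le:local}(iii). Take the weights $W_v$ from Proposition~\ref{pr:weighted}.
By part (ii) of that proposition and Proposition~\ref{pr:burn}, we have
$PW_v(\sigma)\leq C$ for all $v$ and $\sigma$. So Proposition~\ref{pr:weighted}(i)
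and Lemma~\ref{le:local}(ii) give
\[ \Ent f_2^2\leq C\sum_v\E\big(W_v(\nabla_vf_2)^2\big)\leq C\,\D(f_1)\leq C\,\D(f).
 \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\E_v$, $\Var_v$ and $\Ent_v$ for expectation, variance and entropy under
$\pi$, conditional on all colours except that of $v$. Each colour has conditional
probability at least $1/(q\lambda^\Delta)$, so $(\nabla_vf)^2\leq C\Var_vf$. Also
$\Var_vf\leq\Ent_vf^2$ for $f\geq0$. Indeed, if $\E_vf^2=1$, then Jensen's inequality
gives $\Ent_vf^2\geq-2\log\E_vf\geq1-(\E_vf)^2$. So Theorem~\ref{th:lsi} implies
that $\Ent h\leq C\sum_v\E\Ent_vh$ for all $h\geq0$.

Let $h_t$ be the density, with respect to $\pi$, of the Glauber dynamics after $t$
steps from a given state. Then $h_{t+1}=\frac1n\sum_v\E_vh_t$. By convexity of
entropy,
\[ \Ent h_{t+1}\leq\frac1n\sum_v\Ent(\E_vh_t)
   =\Ent h_t-\frac1n\sum_v\E\Ent_vh_t\leq\Big(1-\frac1{Cn}\Big)\Ent h_t. \]
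Also $\Ent h_0\leq n\log(q\lambda^{\Delta/2})$. By Pinsker's inequality, the total
variation distance at time $t$ is at most $(\frac12\Ent h_t)^{1/2}$, and the bound on
the mixing time follows. The last statement holds because
$\lambda_u^{\Delta-1}\geq q$, as shown in the appendix.
\end{proof}

\section*{Appendix}

Put $d=\Delta-1\geq2$. We prove that $q\leq\lambda_u^d\leq q^{1.01}$ for
$q\geq q_0$. For $x>1$, write
\[ F(x)=1-s+s\lambda,\qquad\text{where }\ s=\frac{x-1}{x+\lambda+q-2}\in(0,1). \]

First let $\lambda^d=q$. By convexity, $F(x)^d\leq1+s(q-1)<x$ for all $x>1$. So
(\ref{eq:unique}) holds, and $\lambda\leq\lambda_u$.

Next let $\lambda^d=q^{1.01}$ and $x=q^{1.005}$. Then $\lambda\leq q$, so
$s\geq(x-1)/(x+2q)$. This lower bound does not involve $\Delta$, and tends to $1$
as $q\to\infty$. The weighted arithmetic--geometric mean inequality gives
$F(x)\geq\lambda^s$. So $F(x)^d\geq q^{1.01s}>x$ for $q\geq q_0$. Hence
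(\ref{eq:unique}) fails, and $\lambda\geq\lambda_u$.

This proves the first inequality in (\ref{eq:sizes}). The other two follow from it,
because $\Delta\leq3d/2$ and $p\leq\log\lambda$. \qed

\end{document}
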